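# Root-Discounted Gain: One Measure Compatible with Every Ranking-Based Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-label rankers are evaluated by many measures, which often disagree. Wang et al. (2024) asked for one measure that is compatible with the others and easy to optimize. This paper determines how much compatibility is possible. The main result covers every measure, linear or not, that rewards placing relevant labels higher. Given two random lists of length $K$, a cumulative gain with an inverse-square-root discount selects the list that any such measure prefers with probability $\frac12+\Omega(1/\sqrt{\log K})$. No measure attains a better order, whereas TKPR, NDCG@K and AP@K guarantee only $\frac12+O(\log K/\sqrt K)$. Matching bounds hold for arbitrary position-dependent relevance probabilities. We then study Bayes-optimal prediction under arbitrary label dependence. One ranking, obtainable from a convex surrogate, is within a factor 3 of the Bayes loss for precision, recall and all F-measures at all cutoffs. For the full list of measures studied by Wang et al., the best factor is $\Theta(\sqrt{\log K})$.

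## 1 Introduction

A multi-label model is trained or selected with one objective and then judged by several. These include pointwise measures such as precision@K and recall@K, the pairwise ranking loss, and listwise measures such as NDCG@K and AP@K. Progress on one need not carry over to another.

Wang et al. (2024) asked whether some measure is **(A)** compatible with the others and **(B)** easy to optimize. They proposed Top-K Pairwise Ranking (TKPR) and compared it with existing measures one at a time, by counting pairs of ranked lists, by pointwise inequalities, and through Bayes-optimal solutions. Such comparisons do not cover measures outside the chosen list, and they do not show how good a compromise can be. We therefore ask:

> **How compatible can one measure be with all ranking-based measures at once, and which measure attains the limit?**

Sec. 4 answers this question in their statistical model, and in every model with independent relevance across positions. The answer is a cumulative gain whose discount decays like $k^{-1/2}$, where that of TKPR decays linearly. The difficulty is that the competing measures are arbitrary monotone functions of the list. They can be nonlinear, and they can depend only on very rare events. We handle them together through a weighted isoperimetric inequality.

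Two further sources of disagreement appear when the label set is random: labels are dependent, and measures normalize differently by the number of relevant labels. Sec. 5 treats these without any independence assumption.

The contributions are as follows.

- **An optimally compatible measure.** Root-Discounted Cumulative Gain (RDCG) has the best possible worst-case agreement with ranking-based measures, up to an absolute constant (Thm. 1).
- **One ranking for all cutoffs.** A simple elimination rule is within a factor 3 of the Bayes loss for precision, recall and their means at every cutoff (Thm. 2). It has a convex surrogate with a regret bound independent of the number of labels (Prop. 3).
- **The order of the listwise gap.** Covering both NDCG@K and AP@K costs a factor $\Theta(\sqrt{\log K})$ (Thm. 3).

## 2 Related Work

### 2.1 Comparison of Measures

Ling et al. (2003) compare two measures by counting the pairs of predictions on which they agree or tie. Wang et al. (2024) apply this method to TKPR. Piérard et al. (2026) find optimal compromises, in Kendall distance, between two scores for binary classification. Yilmaz and Robertson (2010) observe empirically that some retrieval measures are good training objectives for others. Polynomial discounts appear in the analysis of NDCG by Wang et al. (2013).

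The closest predecessor of Thm. 1 is the maximin contrast of Abelson and Tukey (1963), the linear statistic best correlated with all monotone *linear* contrasts. Square-root weights and a $\sqrt{\log}$ loss already occur there. Thm. 1 shows that the same order survives against all nonlinear measures, including those concentrated on rare events.

Our proof uses the one-sided gradient of Talagrand (1993) and a semigroup argument of the kind used by Ivanisvili et al. (2020). The general correlation inequality of Talagrand (1996) carries a logarithmic loss that we need to avoid.

### 2.2 Bayes Optimality Across Measures

Menon et al. (2019) show that precision and recall have different Bayes-optimal rankings. Dembczyński et al. (2012) treat the ranking loss. Wu and Zhou (2017) give margin conditions under which several measures are optimized together. Pu et al. (2026) transfer regret between measures, with factors that depend on the list length.

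For independent labels, a prefix of the marginal ranking maximizes the F-measure (Lewis, 1995). This fails under dependence (Waegeman et al., 2014).

Requiring nested solutions to be competitive at every size comes from incremental medians (Mettu and Plaxton, 2003). Reverse greedy elimination has an unbounded ratio for that problem (Chrobak et al., 2006). Thm. 2 shows that it has a constant ratio here.

## 3 Preliminaries

There are $C$ labels. A label vector $y\in\{0,1\}^C$ has relevant set $Y$ of size $N\ge1$. A ranking $\sigma$ puts label $i$ at position $\pi_\sigma(i)$, and $S_k$ is the set of its first $k$ labels. Its *relevance list* $z\in\{0,1\}^K$ records which of the first $K$ labels are relevant.

Let $h_k=|S_k\cap Y|$ and $N_K=\min\{K,N\}$. Then

$$\texttt{P@k}=\frac{h_k}{k},\quad \texttt{R@k}=\frac{h_k}{N},\quad \texttt{AP@K}=\frac1{N_K}\sum_{k\le K}\frac{z_kh_k}{k},\quad \texttt{TKPR}^\alpha=\frac1{\alpha K}\sum_{k\le K}h_k,$$

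where $\alpha$ is one of $\alpha_1=1$, $\alpha_2=N_K$ and $\alpha_3=N_K(2K+1-N_K)/2$. NDCG@K is $\sum_{k\le K}z_k/\log_2(k+1)$ divided by its value for a perfect ranking. The ranking loss $L_{\rm rank}$ is the number of misordered relevant–irrelevant pairs divided by $N(C-N)$.

For a fixed instance, $N$ is constant and each top-$K$ measure is a function of $z$.

**Definition 1 (Ranking-based measure).** A function $m:\{0,1\}^K\to\mathbb R$ is a ranking-based measure if $m(z)\ge m(z')$ whenever $h_k(z)\ge h_k(z')$ for all $k\le K$.

This class contains precision, recall, AP, NDCG and TKPR at every cutoff up to $K$. It also contains reciprocal rank, hit rate, and every nondecreasing function of such measures.

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

## 4 RDCG and its Advantages

### 4.1 Agreement and the Proposed Measure

A *profile* $\theta\in[0,1]^K$ gives the probability that each position holds a relevant label. Let $z,z'$ be independent lists with independent entries $z_k,z'_k\sim\mathrm{Bernoulli}(\theta_k)$. The profile $\theta\equiv\frac12$ counts all pairs of lists equally, as in the discriminancy analysis of Wang et al. (2024).

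**Definition 2 (Agreement).** If $m(z)$ is not almost surely constant, the agreement of $m_0$ with $m$ is

$$\mathrm{Agr}(m_0,m)=\mathbb E\big[\operatorname{sgn}(m_0(z)-m_0(z'))\ \big|\ m(z)>m(z')\big].$$

Thus $m_0$ selects the list preferred by $m$ with probability $(1+\mathrm{Agr})/2$, if its ties are broken by a fair coin. This is the index of Somers (1962). It is a rescaling of the degree of consistency of Ling et al. (2003), with ties of $m_0$ counted as half. Ties must be counted, because the indicator of the all-relevant list never contradicts any measure.

**Definition 3 (RDCG).** Let $V_k=\sum_{j\le k}\theta_j(1-\theta_j)$ and $V=V_K$. Define

$$\texttt{RDCG}(z)=\sum_{k\le K}d_kz_k,\qquad d_k=\big(1+\min\{V_k,V/2\}\big)^{-1/2}.$$

For $\theta\equiv\frac12$, the discount is proportional to $(4+\min\{k,K/2\})^{-1/2}$.

### 4.2 RDCG v.s. All Ranking-Based Measures

**Theorem 1 (Optimal compatibility).** There are absolute constants $c_1,c_2>0$ such that the following hold for every $K$ and every profile with $V>0$.

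**(a)** Every ranking-based measure $m$ that is not almost surely constant satisfies

$$\mathrm{Agr}(\texttt{RDCG},m)\ge\frac{c_1}{\sqrt{\ln(2+V)}}.$$

**(b)** For every function $m_0:\{0,1\}^K\to\mathbb R$, some $k\le K$ satisfies

$$\mathrm{Agr}(m_0,\texttt{P@k})\le\frac{c_2}{\sqrt{\ln(2+V)}}.$$

*Proof Sketch.* If deleting a relevant label destroys a win under $m$, then so does deleting any relevant label above it. The decisive labels therefore form an initial segment. A typical segment of length $r$ has total discount of order $\sqrt r$, which is the quantity controlled by isoperimetry. A local limit estimate converts this into agreement. For (b), precisions at geometrically spaced cutoffs give nearly orthogonal verdicts. Details are in Appendix A.

Hence agreeing with *all* ranking-based measures is, up to a constant, no harder than agreeing with precision at all cutoffs. The bounds depend only on $V$, which is at most the expected number of relevant labels in the list.

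The theorem also controls the size of improvements.

**Corollary 1.** For a ranking-based measure $m$, let $\delta_m=m(z)-m(z')$. Then

$$\mathbb E[\delta_m\operatorname{sgn}\delta_{\texttt{RDCG}}]\ge\frac{c_1\,\mathbb E|\delta_m|}{\sqrt{\ln(2+V)}},\qquad \operatorname{Cov}(\texttt{RDCG}(z),m(z))\gtrsim\mathbb E|\delta_m|.$$

By the first inequality, selecting a list with RDCG captures an $\Omega(1/\sqrt{\ln(2+V)})$ fraction of the gain from selecting with $m$ itself.

The second applies to averages over a large i.i.d. test set. By the central limit theorem, their agreement tends to $\frac2\pi\arcsin\operatorname{Corr}(\texttt{RDCG},m)$. Since $\operatorname{Var}\texttt{RDCG}\lesssim\ln(2+V)$, this limit obeys the same lower bound, up to a constant, whenever $\mathbb E|\delta_m|\gtrsim\sqrt{\operatorname{Var}m}$.

### 4.3 RDCG v.s. TKPR, NDCG@K and AP@K

**Proposition 1.** Let $\theta\equiv\frac12$ and $K\ge2$. The agreement with P@1 is $O(1/\sqrt K)$ for TKPR, P@K and R@K. It is $O(\log K/\sqrt K)$ for NDCG@K and AP@K.

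These measures are therefore polynomially far from the optimum in Thm. 1. Requirement **(B)** holds because RDCG is a discounted cumulative gain, so the argument of Cossock and Zhang (2008) applies.

**Proposition 2.** Let $\eta_i=\mathbb P[y_i=1\mid x]$, under any label dependence. Sorting scores $s\in\mathbb R^C$ has conditional RDCG regret at most $\sqrt2\,\|d\|_2\|s-\eta\|_2$. In particular, the square loss $\|s-y\|_2^2$ is Fisher consistent.

*Proof.* Let $a,b\in\mathbb R^C_+$ be the discounts that the labels receive when sorted by $\eta$ and by $s$, respectively. Then $\langle a-b,s\rangle\le0$, so the regret $\langle a-b,\eta\rangle$ is at most $\|a-b\|_2\|\eta-s\|_2$. Finally, $\|a-b\|_2^2\le2\|d\|_2^2$. ∎

## 5 Compatibility of Bayes-Optimal Rankings

We now fix an input $x$ and allow any conditional distribution of $y$. The loss of a measure $m$ is $1-m$. For TKPR, it is the largest possible value of TKPR minus the attained value.

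A ranking $\sigma$ is **$c$-optimal** for a loss $L$ if $\mathbb EL(\sigma,y)\le c\min_\tau\mathbb EL(\tau,y)$. Integrating over $x$ gives the same factor for population risks.

### 5.1 One Ranking for All Cutoffs

Let $\eta_i=\mathbb Ey_i$ and $\Delta_i=\mathbb E[y_i/N]$. Sorting $\eta$ is optimal for precision, and sorting $\Delta$ is optimal for recall.

No weighted marginal $\mathbb E[y_i/\alpha(N)]$ gives a bounded factor for both. This includes the Bayes scores of TKPR. Indeed, let $Y=\{1\}$ with probability $p$ and $Y=\{2,\dots,n+1\}$ otherwise, where $p/(1-p)=n^{-1/2}$. Sorting puts label 1 first or last, with ties broken adversely. The first choice loses a factor $\sqrt n$ on P@1, and the second loses $\sqrt n$ on R@n.

We instead combine the two statistics differently at each position.

**Elimination rule.** Start with all labels. For $j=C-1,\dots,1$, remove a remaining label with the smallest $\eta_i+j\Delta_i$ and place it at position $j+1$. The last remaining label takes position 1.

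Call $h_k/g(N)$ a *precision–recall measure at cutoff $k$* if $\min\{k,N\}\le g(N)\le\max\{k,N\}$. Examples are P@k, R@k, every $F_\beta$, and cosine similarity.

**Theorem 2.** Let $\sigma$ be the output of the elimination rule. For a set $T$ of size $k$, write $P(T)=|T\cap Y|/k$ and $R(T)=|T\cap Y|/N$. For every $k$ and $T$,

$$\mathbb E[P(T)+R(T)]-\mathbb E[P(S_k)+R(S_k)]\le\mathbb E\big[(1-P(T))(1-R(T))\big].\tag{1}$$

Consequently, $\sigma$ is 3-optimal for every precision–recall measure at every cutoff. If $N\le C/2$ almost surely, it is also 4-optimal for the ranking loss.

*Proof Sketch.* Move $T$ to the front by adjacent swaps and add the elimination inequalities along the way. The remainder is bounded by the number of pairs formed by a false positive and a false negative of $T$. See Appendix B.

In particular, for every $\beta$, some prefix of $\sigma$ is within a factor 3 of the best set prediction for $F_\beta$.

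No rule can replace 3 by a constant below 2. Take two equally likely, large, disjoint label sets of different sizes. The top label misses one of them. With $k=1$, set $g=1$ at the size of that set and $g=N$ otherwise. The loss is then nearly 1, while $\frac12$ is attainable.

### 5.2 A Convex Surrogate

Suppose $N\le N_{\max}$. Let $\phi(y)\in\mathbb R^{2C+N_{\max}}$ consist of $y$, $y/N$ and the one-hot encoding of $N$. Consider the convex loss

$$\Psi(u,y)=\ln\sum_{y':\,1\le N(y')\le N_{\max}}e^{\langle u,\phi(y')\rangle}-\langle u,\phi(y)\rangle .$$

The recursion for elementary symmetric polynomials evaluates it in time $O(CN_{\max}^2)$. To decode $u$, run the elimination rule on the statistics $\eta,\Delta$ of the distribution $q_u\propto e^{\langle u,\phi\rangle}$. These statistics are partial derivatives of the first term of $\Psi$.

**Proposition 3.** Suppose a predictor $x\mapsto u(x)$ has $\Psi$-regret $r$. For every precision–recall measure at every cutoff, the decoded ranker has risk at most $4\mathcal R^*+6\sqrt{r/2}$, where $\mathcal R^*$ is the Bayes risk of that measure. If $r=0$, the factor 3 of Thm. 2 applies.

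### 5.3 Adding the Listwise Measures

We now assume $N\le K$, as Wang et al. (2024) do in their generalization analysis.

**Theorem 3.** Let $2\le K\le C/2$, and consider distributions with $1\le N\le K$.

**(a)** For every such distribution, one ranking is $O(\sqrt{\log K})$-optimal for P@K, R@K, the ranking loss, NDCG@K, AP@K and all three versions of TKPR. If NDCG@K is omitted, a constant factor is attainable.

**(b)** For some such distribution, every ranking loses a factor $\Omega(\sqrt{\log K})$ on NDCG@K or on AP@K.

*Proof Sketch.* We construct two rankings. One reorders a prefix of the $\Delta$-ranking to suit AP@K. The other sorts $\mathbb E[y_i\sqrt{\log_2(N+1)}/N]$. The ratio between the two listwise Bayes losses decides which to use. The lower bound uses disjoint label sets of sizes about $\sqrt K$ and $K$. See Appendix C.

## 6 Conclusion, Limitation, and Future Work

One easily optimized measure agrees with every ranking-based measure to the best possible order. Under arbitrary label dependence, one ranking serves all precision–recall measures at all cutoffs, while the two standard listwise measures leave a gap of order $\sqrt{\log K}$.

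Thm. 1 assumes independent positions and a common profile for the two lists. Its constants are not optimized, so it does not establish an advantage at small $K$, and we report no experiments. The best constant in Thm. 2 lies between 2 and 3 and remains open. Thm. 3(a) is an existence result, since its construction uses an AP-optimal ranking.

## Appendix A. Comparison Between RDCG and Other Measures

Notation introduced in an appendix is local to it.

### A.1 Setup

Put $x=(z,1-z')\in\{0,1\}^{2K}$, $p_i=\mathbb Ex_i$ and $v_i=p_i(1-p_i)$. The two coordinates belonging to position $k$ both receive weight $d_k\le1$. Define

$$S(x)=\sum_id_i(x_i-p_i)=\texttt{RDCG}(z)-\texttt{RDCG}(z'),\qquad\lambda^2=1+\sum_iv_id_i^2 .$$

Since $1\le d_k^2(1+V_k)\le2$, comparison with an integral gives $\lambda^2\asymp\ln(2+V)$.

Let $f=\mathbf 1[m(z)>m(z')]$ and $g=\operatorname{sgn}S$. Both are increasing in $x$. Exchanging $z$ and $z'$ shows that $\mathbb Ef\le\frac12$ and $\mathbb Eg=0$. Hence

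$$\mathrm{Agr}(\texttt{RDCG},m)=\operatorname{Cov}(f,g)/\mathbb Ef.$$

Write $D_iF(x)=F(x^{i\to1})-F(x^{i\to0})$ and $w_i=x_i(1-p_i)$, so that $\mathbb Ew_i=v_i$. Set

$$|\nabla F|^2=\sum_iw_i(D_iF)^2,\qquad\Xi=\sum_iw_id_i\,D_if .$$

Let $\tilde x$ keep each coordinate of $x$ with probability $\rho$ and resample it otherwise, and let $P_\rho F(x)=\mathbb E[F(\tilde x)\mid x]$. Given $x$, the bits $\tilde x_i$ are independent with variances

$$\tilde v_i=(1-\rho)v_i+\rho(1-\rho)(x_i-p_i)^2\ \ge\ \rho(1-\rho)w_i.\tag{2}$$

Expansion in the orthogonal functions $\prod_{i\in I}(x_i-p_i)$ gives

$$\operatorname{Cov}(F,G)=\int_0^1\sum_i\mathbb E[w_i\,D_iF\cdot P_\rho D_iG]\,d\rho .\tag{3}$$

The expansion produces $v_i$ in place of $w_i$. The two are interchangeable because the other factors do not depend on $x_i$.

We use three classical results.

- **Harris (1960).** For independent bits, an increasing $F$ and a decreasing $G$ satisfy $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$.
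- **Berry–Esseen.** If independent centered variables bounded by 1 have total variance $s^2$, the distribution function of their sum is within $O(1/s)$ of that of $\mathcal N(0,s^2)$.
- **Local limit theorem** (Platonov; see Pitman, 1997). If $X$ is a sum of independent Bernoulli variables with variance $s^2$, then $s\,\mathbb P[X=t]=\varphi((t-\mathbb EX)/s)+O(1/s)$ uniformly over integers $t$. Here $\varphi$ is the standard normal density.

### A.2 A Weighted Isoperimetric Inequality

**Lemma 1.** For $T\ge2$ and any $\chi:\{0,1\}^{2K}\to[0,1]$,

$$\tfrac14\mathbb E[f\chi]\le2T\,\mathbb E[\chi\,\Xi]+66\,T^{-1/2}\,\mathbb Ef+\mathbb E[f|\nabla\chi|].$$

*Proof.* **Step 1: reduction to $|\nabla f|$.** Given $x$, we have $\operatorname{Cov}(f(\tilde x),\tilde x_i)=\tilde v_iP_\rho D_if(x)$. Bessel's inequality gives $\sum_i\tilde v_i(P_\rho D_if)^2\le\frac14$. By (2), (3) and Cauchy–Schwarz,

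$$\tfrac12\mathbb E[f\chi]\le\operatorname{Cov}(f\chi,f)\le\mathbb E|\nabla(f\chi)|\int_0^1\frac{d\rho}{2\sqrt{\rho(1-\rho)}}\le2\,\mathbb E|\nabla(f\chi)|.$$

If $x_i=1$, then $D_i(f\chi)=\chi(x)D_if+f(x^{i\to0})D_i\chi$ and $f(x^{i\to0})\le f(x)$. Therefore $|\nabla(f\chi)|\le\chi|\nabla f|+f|\nabla\chi|$.

**Step 2: decisive coordinates form an initial segment.** Consider one half of $x$, indexed by position. Call $i$ *decisive* if $x_i=1$ and $D_if=1$. This forces $f(x)=1$.

Suppose $j$ is decisive, $i<j$ and $x_i=1$. In the first half, deleting the relevant label at $i$ gives a list no better than deleting the one at $j$. In the second half, inserting a relevant label into $z'$ at $i$ gives a list no worse than inserting it at $j$. In both cases Def. 1 shows that $i$ is decisive.

Let $J$ be the last decisive position, or 0 if there is none, and let $W_j=\sum_{i\le j}w_i$. This half contributes $W_J$ to $|\nabla f|^2$. Its contribution $\Xi'$ to $\Xi$ is at least $W_J/\sqrt{1+V_J}$.

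**Step 3: comparison of the two contributions.** Let $U=\max\{V_j:0\le j\le K,\ W_j\le V_j/2\}$, which is decreasing in $x$. We claim that

$$\sqrt{W_J}\le fT^{-1/2}+2T\,\Xi'+f\sqrt U\,\mathbf 1[U>T].\tag{4}$$

There are three cases.

- If $W_J\le1/T$, the first term suffices.
- If $W_J>1/T$ and $V_J\le\max\{T,2W_J\}$, then $1+V_J\le4T^2W_J$, and the second term suffices.
- Otherwise $U\ge V_J>\max\{T,W_J\}$, and the third term suffices.

The sum $W_j-V_j$ has independent centered increments and variance at most $V_j$. By Kolmogorov's maximal inequality, the probability that $W_j\le V_j/2$ for some $j$ with $V_j\in(u,2u]$ is at most $8/u$. Summing over $u=t,2t,4t,\dots$ gives $\mathbb P[U>t]\le16/t$. Hence $\mathbb E[\sqrt U\,\mathbf 1[U>T]]\le32T^{-1/2}$.

By Harris's inequality, the last term of (4) has expectation at most $32T^{-1/2}\mathbb Ef$. Adding (4) over the two halves and using Step 1 proves the lemma. ∎

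### A.3 A Local Lower Bound

Let $Q(x)=\sum_id_i^2(x_i-p_i)^2$ and $Z=|S|/\lambda+Q/\lambda^2$.

**Lemma 2.** For each $T\ge2$ there is $c_T>0$, depending only on $T$, such that $P_\rho D_ig(x)\ge c_Td_i/\lambda$ for all $i$, all $\rho\le\frac12$ and all $x$ with $Z(x)\le2T$.

*Proof.* Fix such $i$, $\rho$ and $x$. We choose a constant $V_0$, depending only on $T$, in the first case below.

**Case 1: $V\ge V_0$.** Let $S^0=S(\tilde x^{i\to0})$. Then $D_ig(\tilde x)\ge\mathbf 1[-d_i\le S^0\le0]$ and $|\mathbb ES^0|\le T\lambda+2$. It suffices to bound from below the probability that $S^0-\mathbb ES^0$ lies in a given interval $[a,a+d_i]$ with $|a|\le T\lambda+3$.

All coordinates at positions with $V_k\ge V/2$ have the minimum weight $d_*=(1+V/2)^{-1/2}$. Their variances $v_j$ sum to at least $V$, and $v_j/2\le\tilde v_j\le\frac14$. We can therefore choose a subset of them, excluding $i$, on which the sum $X$ of the bits $\tilde x_j$ has variance in $[V/4,(V+1)/4]$. Write

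$$S^0-\mathbb ES^0=R+d_*(X-\mathbb EX),$$

with $R$ independent of $X$. For large $V_0$, the second term has standard deviation in $[\frac12,1]$, and (2) gives $\lambda^2/4\le\operatorname{Var}R\le(2T+1)\lambda^2$.

For $L\le\lambda$, Berry–Esseen gives $\mathbb P[|R-a|\le L]\ge(c_T'L-O(1))/\lambda$, where $c_T'>0$ depends only on $T$. Fix $L=L(T)$ so that this is at least $1/\lambda$, and take $V_0$ large enough that $L\le\lambda$.

Given such an $R$, the second term must fall in an interval of length $d_i$ inside $[-L-1,L+1]$. At least $\lfloor d_i/d_*\rfloor\ge d_i/(2d_*)$ integer values of $X$ achieve this. Each lies within $2(L+1)$ standard deviations of $\mathbb EX$. By the local limit theorem, each has probability at least $c_T''d_*$ once $V_0$ is large enough. Multiplying these bounds proves the claim.

**Case 2: $V<V_0$.** Let $z^*$ be a coordinatewise most likely list, and put $x^*=(z^*,1-z^*)$. Then $S(x^*)=0$. So $D_ig(\tilde x)=1$ whenever $\tilde x$ agrees with $x^*$ outside coordinate $i$.

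The probability that $\tilde x_j\ne x_j^*$ is at most $\frac34$, and also at most $2(x_j-p_j)^2+2v_j$. These probabilities sum to at most $2(1+V_0)Q(x)+4V_0$, which is bounded in terms of $T$. The probability that no coordinate disagrees is therefore bounded below in terms of $T$. Since $d_i/\lambda\le1$, the claim follows. ∎

### A.4 Compatibility of RDCG (Proof of Thm. 1(a))

Fix $T=10^7$.

**Case 1: $\mathbb P[Z\le T\mid f=1]<\frac14$.** Since $(x_i-p_i)^2=v_i+(1-2p_i)(x_i-p_i)$, we have

$$Q=\lambda^2-1+S',\qquad S'=\sum_id_i^2(1-2p_i)(x_i-p_i).$$

The coefficients of $S-S'$ lie in $[0,2d_i]$. The events $\{S\le-10\lambda\}$ and $\{S-S'\le-20\lambda\}$ are thus decreasing. By the inequalities of Chebyshev and Harris, each has probability at most $0.01$ given $f=1$.

Outside both events, $S\le0$ implies $|S|\le10\lambda$ and $S'\le20\lambda$, so that $Z\le31\le T$. Therefore $\mathbb P[S\le0\mid f=1]\le0.27$, and the agreement is at least $0.46$.

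**Case 2: $\mathbb P[Z\le T\mid f=1]\ge\frac14$.** Let $\chi=\min\{1,(2-Z/T)_+\}$, so that $\mathbb E[f\chi]\ge\mathbb Ef/4$.

We have $|D_iZ|\le2d_i/\lambda\le2$. Hence $|\nabla\chi|$ vanishes unless $Z\le2T+2$. In that region, $w_i\le(x_i-p_i)^2+v_i$ gives

$$|\nabla\chi|^2\le\frac{4(Q+\lambda^2)}{T^2\lambda^2}\le\frac9T .$$

Lemma 1 yields $\mathbb Ef/16\le2T\,\mathbb E[\chi\Xi]+69T^{-1/2}\mathbb Ef$, and so $\mathbb E[\chi\Xi]\ge\mathbb Ef/(64T)$.

Every term of (3) for $\operatorname{Cov}(f,g)$ is nonnegative, and $\chi$ vanishes when $Z>2T$. Restricting the integral to $\rho\le\frac12$ and applying Lemma 2 gives

$$\operatorname{Cov}(f,g)\ge\frac{c_T}{2\lambda}\mathbb E[\chi\Xi]\gtrsim\frac{\mathbb Ef}\lambda.\qquad∎$$

### A.5 Optimality (Proof of Thm. 1(b))

We may assume $V\ge4$, since agreement is at most 1. For $a=1,\dots,n=\lfloor\log_4V\rfloor$, choose $k_a$ with $V_{k_a}\in[4^a,4^a+\frac14]$. Let $X_a=h_{k_a}(z)-h_{k_a}(z')$ and $f_a=\operatorname{sgn}X_a$.

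For $a<b$, the difference $X_b-X_a$ is symmetric and independent of $X_a$. By the local limit theorem, its atoms have mass $O(2^{-b})$. Hence

$$|\mathbb E[f_af_b]|\le2\,\mathbb P\big[|X_b-X_a|\le|X_a|\big]\lesssim2^{-b}(1+\mathbb E|X_a|)\lesssim2^{a-b}.$$

It follows that $\mathbb E(\sum_af_a)^2\lesssim n$. With $g_0=\operatorname{sgn}(m_0(z)-m_0(z'))$, Cauchy–Schwarz gives an index $a$ with $\mathbb E[f_ag_0]\lesssim n^{-1/2}$.

By symmetry, $\mathbb E[f_ag_0]=\mathbb P[X_a\ne0]\cdot\mathrm{Agr}(m_0,\texttt{P@}k_a)$. Finally, $\mathbb P[X_a\neq0]\ge(\mathbb EX_a^2)^2/\mathbb EX_a^4\ge\frac14$. ∎

### A.6 Proofs of Cor. 1 and Prop. 1

*Cor. 1.* For each $t$, the function $\mathbf 1[m>t]$ is a ranking-based measure. Its winning indicator is $f_t=\mathbf 1[m(z)>t\ge m(z')]$, and $\int f_t\,dt=(\delta_m)_+$. Integrating Thm. 1(a) over $t$ and using symmetry gives the first inequality.

Lemma 1 with $\chi\equiv1$ and $T=10^7$ gives $\mathbb E[Sf_t]=\sum_iv_id_i\,\mathbb ED_if_t\gtrsim\mathbb Ef_t$. Integrating over $t$ gives the second inequality, because $\mathbb E[S(\delta_m)_+]=\operatorname{Cov}(\texttt{RDCG},m)$. ∎

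*Prop. 1.* Suppose that raising $z_1$ increases $m_0$ by at most $b$. Set the first entries of both lists to 0. By symmetry, $\mathrm{Agr}(m_0,\texttt{P@1})$ is at most twice the probability that the resulting difference in $m_0$ lies in $[-b,0]$.

Condition on everything except $\Omega(K)$ entries of $z$, each of which increases $m_0$ by at least $a$ when raised. The event above contains no chain with more than $b/a+1$ elements, so it is a union of that many antichains. By Sperner's theorem, its probability is $O((b/a+1)/\sqrt K)$.

For TKPR, P@K and R@K, the positions in $(1,K/2]$ give $b/a\le2$. For NDCG@K, they give $b/a\le\log_2(K+1)$.

For AP@K, omit the normalization and use the positions beyond $K/2$. Then $b\le1+\ln K$. Also $a\ge\frac18$ unless the first half contains fewer than $K/8$ ones, which has probability $e^{-\Omega(K)}$. ∎

## Appendix B. Analysis of the Elimination Rule

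### B.1 Proof of Thm. 2

Rename the labels so that label $i$ has position $i$. The elimination rule gives

$$\mathbb E[(y_i-y_{j+1})(1+j/N)]\ge0\qquad\text{for all }i\le j+1\le C.\tag{5}$$

**Inequality (1).** Let $l_1<l_2<\cdots$ be the labels outside $T$. For $j\ge k$, put

$$T_j=T\cup\{l_1,\dots,l_{j-k}\},\qquad\delta_j=|S_j\cap Y|-|T_j\cap Y| .$$

Then $\delta_C=0$ and $\delta_j-\delta_{j+1}=y_{l_{j+1-k}}-y_{j+1}$, where $l_{j+1-k}\le j+1$. Summing (5) by parts gives

$$0\le\mathbb E\sum_{j=k}^{C-1}(\delta_j-\delta_{j+1})\Big(1+\frac jN\Big)=\mathbb E\Big[\delta_k\Big(1+\frac kN\Big)+\frac1N\sum_{j>k}\delta_j\Big].$$

Move $T$ to the front by adjacent swaps, preserving the order inside $T$ and inside its complement. The resulting prefixes of size $j\ge k$ are the sets $T_j$, and each pair of labels is swapped at most once.

A swap changes exactly one prefix. It lowers the number of relevant labels in that prefix only when a label of $T\setminus Y$ passes a label of $Y\setminus T$, and then by one. Therefore

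$$\sum_{j>k}\delta_j\le|T\setminus Y|\,|Y\setminus T| .$$

Substituting and dividing by $k$ proves (1).

**The factor 3.** Let $e(T)=\min\{k,N\}-|T\cap Y|$, $J(T)=e(T)(1/k+1/N)$ and $\ell(T)=e(T)/\min\{k,N\}$. Since $\ell(T)=\min\{1-P(T),1-R(T)\}$, inequality (1) implies

$$\mathbb EJ(S_k)\le\mathbb E[J(T)+\ell(T)].\tag{6}$$

The loss of a precision–recall measure is $L=b+e/g$, where $b=1-\min\{k,N\}/g\ge0$ does not depend on the prediction. Pointwise,

$$e/g\le J\le e/g+\ell,\qquad\ell\le L.\tag{7}$$

Hence $\mathbb EL(S_k)\le\mathbb E[L(T)+2\ell(T)]\le3\,\mathbb EL(T)$.

**The ranking loss.** Let $\tau$ be any ranking, and now let $T_k$ denote its prefixes. Its number of misordered pairs is $\sum_ke(T_k)$. Put $W(\tau)=\sum_ke(T_k)/N$.

For each $k$, match the labels $t\in T_k\setminus S_k$ bijectively with labels $i_k(t)\in S_k\setminus T_k$. Then $i_k(t)\le k<t$, and (5) gives

$$\mathbb E[W(\sigma)-W(\tau)]=\sum_{k}\sum_{t\in T_k\setminus S_k}(\Delta_t-\Delta_{i_k(t)})\le\mathbb E\sum_k\sum_{t\in T_k\setminus S_k}\frac{y_{i_k(t)}(1-y_t)}{t-1}.$$

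Fix $y$. A level $k>N$ contributes at most $|Y\setminus T_k|/k\le e(T_k)/N$. Over the levels $k\le N$, an irrelevant label $t$ contributes at most

$$\frac{(\min\{N,t-1\}-\pi_\tau(t)+1)_+}{t-1}\le\frac{(N-\pi_\tau(t)+1)_+}N .$$

These bounds sum to at most $\sum_{k\le N}e(T_k)/N$. Thus $\mathbb EW(\sigma)\le2\,\mathbb EW(\tau)$. Since $L_{\rm rank}=W/(C-N)$, the factor 4 follows when $N\le C/2$. ∎

### B.2 Proof of Prop. 3

Fix $x$, with true conditional law $p$ and conditional regret $r_x$, and write $q=q_u$. Let $F=\langle a,\phi\rangle$ take values in an interval of length $\beta$. By Hoeffding's lemma, for every real $t$,

$$-r_x\le\mathbb E_p[\Psi(u+ta,y)-\Psi(u,y)]\le t(\mathbb E_qF-\mathbb E_pF)+t^2\beta^2/8 .$$

Optimizing over $t$ gives $|\mathbb E_qF-\mathbb E_pF|\le\beta\varepsilon$, where $\varepsilon=\sqrt{r_x/2}$.

For each set $T$, the function $J(T)\in[0,2]$ is linear in $\phi$. Under $q$, inequality (6) gives $\mathbb E_qJ(S_k)\le2\,\mathbb E_qJ(T)$. Therefore $\mathbb E_pJ(S_k)\le2\,\mathbb E_pJ(T)+6\varepsilon$.

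By (7), $\mathbb E_pL(S_k)\le4\,\mathbb E_pL(T)+6\varepsilon$. Integrating over $x$ and applying Jensen's inequality proves the bound. If $r=0$, then $p$ and $q$ have the same $\eta$ and $\Delta$ almost surely, so Thm. 2 applies. ∎

## Appendix C. The Listwise Gap (Proof of Thm. 3)

### C.1 Pointwise Facts

Let $r_1<\dots<r_N$ be the positions of the relevant labels. Define

$$\mu_k=\frac{\#\{j:j\le k<r_j\}}N=\frac{\min\{k,N\}-h_k}N,\qquad M=\sum_{k\le K}\mu_k,\qquad W=\sum_{k\le C}\mu_k .$$

The AP@K and NDCG@K losses are

$$A=\frac1N\sum_ja_j,\qquad B=\frac1I\sum_j\big(D(j)-D(r_j)\big).$$

Here $a_j=1-j/r_j$ if $r_j\le K$, and $a_j=1$ otherwise. The discount is $D(r)=1/\log_2(r+1)$ for $r\le K$ and $0$ beyond $K$. The normalizer is $I=\sum_{j\le N}D(j)\asymp ND(N)$.

**Reduction.** A ranking that is $c$-optimal for $\mu_K$, $M$ and $W$ is $O(c)$-optimal for P@K, R@K, $L_{\rm rank}$ and TKPR.

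To see this, we write each loss as $L=b(N)+\kappa(N)X$ with $X\in\{\mu_K,M,W\}$, $b\ge0$, $\kappa\le\kappa_0$ and $\kappa_0X\lesssim L$. Then $\mathbb EL(\sigma)\le\mathbb Eb+c\kappa_0\mathbb EX(\tau)\lesssim c\,\mathbb EL(\tau)$ for every $\tau$. The required forms are as follows.

- The R@K loss is $\mu_K$. The P@K loss is $1-N/K+(N/K)\mu_K\ge\mu_K$.
- The ranking loss is $W/(C-N)\asymp W/C$.
- For $\alpha_2$, the TKPR loss is $b(N)+M/K$. For $\alpha_3$, it is $2M/(K(2K+1-N))\asymp M/K^2$.
- For $\alpha_1$, it is $\frac1K\sum_{k\le K}(k-N)_++(N/K)M$. This is at least $M/2$ if $N\ge K/2$, and at least $K/8\ge M/8$ otherwise.

**Lower bounds on $A$.** For $n\le K+1$,

$$\mu_K\le A,\qquad\sum_{k<n}\mu_k\le nA,\qquad\sum_{i\notin Y}\ln_+\frac N{\pi(i)}\le2NA.\tag{8}$$

The first is immediate. The second follows from $\min\{r_j,n\}-j\le n(1-j/r_j)$.

For the third, let $F_k$ count the irrelevant labels in the top $k$. The left side is at most $\sum_{k\le N}F_k/k$. Since $r_k\ge k+F_k$, we have $a_k\ge F_k/(2k)$.

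**Comparison of the listwise losses.** We claim that $B\lesssim A$. Let $j_0=\lceil\sqrt N\rceil$.

Since $rD(r)$ increases on $[1,K]$, we have $D(j)-D(r_j)\le D(j)a_j$. For $j\ge j_0$, also $D(j)\le2D(N)$. These indices contribute at most $2A$ to $B$.

For the others, let $t=\min\{r_{j_0}-j_0,j_0\}$ if $r_{j_0}\le K$, and $t=j_0$ otherwise. Then $\sum_{j<j_0}(D(j)-D(r_j))\le t$. This is trivial when $t=j_0$, and otherwise follows by telescoping from $r_j\le j+t$. For $j\ge j_0$ we have $a_j\ge t/(2j)$. Hence $NA\gtrsim t\log(N+1)$, which gives $t/I\lesssim A$.

### C.2 Reordering a Prefix

**Lemma 3.** For rankings $\sigma,\tau$ and $n\le K$, there is a random reordering $\sigma'$ of the first $n$ labels of $\sigma$ such that, for every $y$,

$$\mathbb E_{\sigma'}A(\sigma')\lesssim A(\tau)+\mu_n(\sigma)+\mu_K(\sigma)+M(\sigma)/n .$$

*Proof.* List the top-$n$ set $S$ of $\sigma$ in the order of $\tau$, and let $\psi(u)$ be the $\tau$-position of its $u$-th label. Call $0$, $n$ and every $u$ with $\psi(u)\le2u$ a *breakpoint*. Shuffle each block $(a,b]$ between consecutive breakpoints uniformly. A label $i$ in such a block satisfies

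$$\mathbb E\ln\frac b{\pi_{\sigma'}(i)}\le\frac1b\sum_{r\le b}\ln\frac br\le1,\qquad\text{and}\qquad b=n\ \text{ or }\ b\ge\pi_\tau(i)/2.\tag{9}$$

Relevant labels beyond position $K$ contribute $\mu_K(\sigma)$ to $A(\sigma')$. Those in $(n,K]$ contribute at most $M(\sigma)/n$.

It remains to bound the contribution $A_S$ of the relevant labels in $S$. In $NA_S$, an irrelevant label pays $1/r$ for each relevant label below it at a position $r\le n$.

**Case 1: $N\ge n$.** There are $N\mu_n(\sigma)$ irrelevant labels in $S$. Each pays at most $\ln(n/\pi_{\sigma'}(i))$. By (9), this has expectation at most $2+\ln_+(N/\pi_\tau(i))$. The bound follows from (8).

**Case 2: $N<n$.** Let $e$ count the labels in the top $N$ of $\tau$ that lie outside $Y\cap S$. Then $e\le F_N(\tau)+N\mu_n(\sigma)$.

If $e>N/6$, then $\mu_n(\sigma)>\frac1{12}$ or $F_N(\tau)>N/12$. In the latter case, $F_N(\tau)$ of the terms $a_j(\tau)$ are at least $\frac1{13}$. Either way, $A_S\le1\lesssim A(\tau)+\mu_n(\sigma)$.

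Now suppose $e\le N/6$. Every $u$ with $2e\le\psi(u)\le5N/3$ is a breakpoint, because $u\ge\min\{\psi(u),N\}-e\ge\psi(u)/2$.

Call a label of $S$ *early*, *middle* or *late* according as its $\tau$-position lies in $[1,N/2]$, in $(N/2,5N/3]$, or beyond. All middle indices are breakpoints. So is the last early index, if there is one: when $e\ge1$, one of the positions $2e,\dots,3e$ holds a label of $S$. Thus early labels are shuffled only among themselves, and middle labels are not shuffled.

- Payments to early relevant labels come only from early irrelevant labels. By (9), each such label $i$ pays them at most $1+\ln(N/\pi_\tau(i))\le3\ln(N/\pi_\tau(i))$ in expectation. By (8), the total is $O(NA(\tau))$.
- A middle relevant label has no more irrelevant labels above it than under $\tau$, and its position shrinks by at most a factor 2. Its term at most doubles.
- A late relevant label already has a term of at least $\frac25$ under $\tau$.

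Hence $\mathbb EA_S\lesssim A(\tau)$. ∎

### C.3 The Upper Bound

Let $A^*$ and $B^*$ be the two Bayes losses, and let $\Lambda=\log_2(K+1)$.

**A ranking for AP@K.** Let $\sigma_0$ sort $\Delta$. It minimizes every $\mathbb E\mu_k$. Put $q=\mathbb EM(\sigma_0)$. If $q=0$, then $\sigma_0$ is almost surely perfect, so assume $q>0$. By (8), $q\le2KA^*$ and $\mathbb E\mu_K(\sigma_0)\le A^*$.

Let $n_0=\lceil q/(2A^*)\rceil\le K$. By averaging, some integer $n\in[n_0/2,n_0]$ has $\mathbb E\mu_n(\sigma_0)\le2q/n_0\le4A^*$. Also $q/n\le4A^*$. Apply Lemma 3 to $\sigma_0$ and an AP-optimal $\tau$. Some outcome $\sigma_1$ of the reordering has $\mathbb EA(\sigma_1)\lesssim A^*$.

The reordering leaves $\mu_k$ unchanged for $k\ge n$. If $n\ge2$, then $n\le q/A^*$, and (8) gives

$$\sum_{k<n}\mathbb E\mu_k(\sigma_1)\lesssim nA^*\le q\le\mathbb EW(\sigma_0).$$

So $\sigma_1$ is $O(1)$-optimal for $\mu_K$, $M$, $W$ and $A$. This proves the second claim of (a).

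Since $B\lesssim A$, we also have $\mathbb EB(\sigma_1)\lesssim A^*$. This proves the first claim when $A^*\le\sqrt\Lambda B^*$.

**A ranking for the remaining case.** Let $G(r)=\sqrt{\log_2(r+1)}$ for $r\le K$, and $G(r)=G(K)+1$ beyond $K$. Put $v=G(N)\in[1,\sqrt\Lambda]$, and let $\sigma_2$ sort $\mathbb E[y_iv/N]$.

This ranking minimizes every $\mathbb E[v\mu_k]$, so it is $\sqrt\Lambda$-optimal for $\mu_K$, $M$ and $W$. It is $O(\sqrt\Lambda)$-optimal for $B$, because $B\asymp v^2\sum_k(D(k)-D(k+1))\mu_k$. It also minimizes the expectation of

$$H=v\sum_k\big(G(k+1)-G(k)\big)\mu_k=\frac vN\sum_j\big(G(r_j)-G(j)\big).$$

We show that $A\lesssim H\lesssim\Lambda B$ term by term, using $N/I\asymp v^2$.

If $r_j>K$, then $a_j=1\le v(G(r_j)-G(j))\le\Lambda$ and $v^2D(j)\ge1$, as required.

If $r_j\le K$, let $r'=\min\{r_j,2j\}$. Since $G(r')\le\sqrt2\,v$,

$$v\big(G(r_j)-G(j)\big)\gtrsim\ln\frac{r'+1}{j+1}\gtrsim a_j .$$

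Since $D=G^{-2}$ on $[1,K]$, we also have

$$v^2\big(D(j)-D(r_j)\big)\ge\frac{v^2(G(r_j)-G(j))}{G(j)^2G(r_j)}\ge\frac{v(G(r_j)-G(j))}\Lambda .$$

Consequently $\mathbb EA(\sigma_2)\lesssim\Lambda B^*$. This is at most $\sqrt\Lambda A^*$ when $A^*>\sqrt\Lambda B^*$, which completes the proof of (a). ∎

### C.4 The Lower Bound

It suffices to consider large $K$. Let $a=\lfloor\sqrt K\rfloor$, and take disjoint sets $Y_1,Y_2$ of sizes $a$ and $a^2$. Let $Y=Y_1$ with probability $p=\sqrt{\ln a}/a$, and $Y=Y_2$ otherwise.

Ranking $Y_2$ first shows that $A^*\le p$. Ranking $Y_1$ first and $Y_2$ next shows, by telescoping, that

$$B^*\le\frac{\sum_{j\le a}D(j)}{\sum_{j\le a^2}D(j)}\lesssim\frac1a .$$

Now take any ranking.

- Suppose at least half of $Y_1$ lies in the first $a^{3/2}$ positions. On $Y=Y_2$, the third inequality of (8) gives $A\ge\ln a/(8a)$. Hence $\mathbb EA\gtrsim\sqrt{\ln a}\,A^*$.
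- Otherwise, on $Y=Y_1$, at least $a/2$ indices have $r_j>a^{3/2}$. Each has $D(j)-D(r_j)\gtrsim D(a)$, so $B\gtrsim1$. Hence $\mathbb EB\gtrsim p\gtrsim\sqrt{\ln a}\,B^*$. ∎
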